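# Asymptotic Model Selection for Directed Networks with Spurious Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how heavily the marginal likelihood punishes a discrete Bayesian network for hidden variables that the data do not need. The network may have any number of hidden roots, with arbitrary numbers of states and overlapping sets of children, provided that no arc joins two variables linked by a chain of hidden common causes. We show that the penalty is governed by a linear program, which packs interactions among the observable variables into the spare states of the hidden variables. The program gives the exact coefficient of $\log N$ when the arcs leaving the hidden variables form a forest, for all Dirichlet parameters up to one, including the uniform prior. It is exact for every pattern of these arcs under sufficiently sparse priors. We compute the penalty for several networks, including the W structure, and show that its denominator can be arbitrarily large.

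## 1 Introduction

A basic step in learning a Bayesian network is to decide whether to include hidden variables. One compares a structure $S$ that contains them with the structure $S_0$ obtained by deleting them. For a sample $D$ of $N$ cases from a distribution that $S$ can represent, the marginal likelihood satisfies

$$\log p(D|S)=\log p(D|\hat\theta,S)-\lambda\log N+O_p(\log\log N), \tag{1}$$

where $\hat\theta$ is a maximum likelihood value (Watanabe, 2009). The difficulty is to find the penalty $\lambda$.

Geiger, Heckerman, and Meek (1996) proposed that $2\lambda$ is the dimension of $S$, that is, the rank of the Jacobian of the map from network parameters to observable distributions. Rusakov and Geiger (2002) showed that this can fail when the data come from $S_0$. They solved the naive Bayes model with binary features and two classes, and described the problem for general networks as wide open. Zwiernik (2011) extended their analysis to rooted trees with binary nodes. For several hidden roots, each a parent of every observable variable, Yamazaki and Watanabe (2003) gave an upper bound on $\lambda$ by letting the probabilities of superfluous states tend to zero. Exact values matter because they are the input to the singular BIC of Drton and Plummer (2017). To our knowledge, no formula was available for hidden variables with different, overlapping sets of children.

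We obtain the following formula when the data come from $S_0$:

$$2\lambda=d_0+\min_{s\ge0}\Big\{\sum_i\alpha_i(k_i-1)s_i+\sum_C n_C\,\big(1-w_s(C)\big)_+\Big\}. \tag{2}$$

Here $d_0$ is the dimension of $S_0$, and the $i$th hidden variable has $k_i$ states and Dirichlet parameter $\alpha_i$. The second sum runs over sets $C$ of two or more observable variables that are connected through hidden parents. The number $n_C$ counts the interaction parameters of $C$, and $w_s(C)$ is the least cost of connecting $C$ when the $i$th hidden variable costs $s_i$.

Sections 2 and 3 state the assumptions and the results. In Section 4, we prove Eq. 2 for singly connected networks by Fourier analysis. In Section 5, we treat multiply connected networks by reduction modulo a prime. For these networks, we prove Eq. 2 under sparse priors, and obtain bounds and exact cases under a wider range of priors. In Section 6, we compute examples and describe what remains open.

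## 2 Background

Let $X_v$, $v\in V$, be the observable variables. Variable $X_v$ has $r_v\ge2$ states and observable parents $\mathbf{Pa}_v$. The hidden variables $H_1,\dots,H_m$ are roots. Variable $H_i$ has states $0,\dots,k_i-1$, where $k_i\ge2$, with probabilities $a_{ih}$ that we call *weights*. Its set of children is $C_i$, and $|C_i|\ge2$.

A set $J$ of hidden variables is a *route* for $C\subseteq V$ if $C$ becomes a connected graph when we join every two of its members that have a common parent in $J$. A set that has a route is *connected*. The maximal connected sets are the *districts*, and $n$ denotes the size of the largest district. A minimal route for $C$ has at most $|C|-1$ members.

We make three assumptions throughout.

1. No arc joins two variables of the same district.
2. The cases are drawn independently from a strictly positive distribution $q$ that $S_0$ can represent.
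3. The prior density is $\prod_{i,h}a_{ih}^{\alpha_i-1}$, with $\alpha_i>0$, times a function bounded above and below by positive constants.

The first assumption holds for every two-layer network and for every polytree whose hidden nodes are roots. The uniform prior has $\alpha_i=1$.

Let $g(\theta)$ be the observable distribution with parameters $\theta$, and let $\mathrm{Vol}(\delta)$ be the prior probability that $\|g(\theta)-q\|\le\delta$. We write $\lesssim$ and $\asymp$ for inequality and equality up to constant factors. By resolution of singularities, $\mathrm{Vol}(\delta)\asymp\delta^{2\lambda}|\log\delta|^{\mu}$ as $\delta\to0$, for some $\lambda$ and $\mu$ (Watanabe, 2009; Lin, 2017).

This $\lambda$ is the one in Eq. 1. Indeed, the empirical distribution lies within $O_p(N^{-1/2})$ of $q$. The relative entropy is bounded below by a multiple of the squared distance, and near $q$ it is also bounded above by such a multiple. Summing over dyadic shells gives $\log p(D|S)=\log p(D|\hat\theta,S)+\log\mathrm{Vol}(N^{-1/2})+O_p(1)$.

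An *index* $e$ of $v$ is a pair $(x_v,\mathbf{pa}_v)$ in which $x_v$ is not the last state. There are $d_0$ indices in all. For each, define the function of the hidden variables

$$f_e=\theta(x_v\mid\mathbf{pa}_v,H)-q(x_v\mid\mathbf{pa}_v).$$

An *interaction* $j$ consists of a connected set $C_j$ with at least two members, together with an assignment of states to $C_j$ and its observable parents in which no member of $C_j$ is in its last state. It selects an index at each $v\in C_j$, and we write $f_{jv}$ for the corresponding function. The number of interactions on a set $C$ is

$$n_C=\prod_{v\in C}(r_v-1)\prod_{u\in\mathbf{Pa}(C)}r_u .$$

Let $M_j=E\prod_{v\in C_j}f_{jv}$, where $E$ averages over the hidden variables. Let $K_j$ be the joint cumulant of the same functions. Coordinates indexed by connected sets are familiar from Drton and Richardson (2008) and Evans (2018).

**Lemma 1** *Uniformly in $\theta$,*

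$$\|g(\theta)-q\|\asymp\max_{e,j}\{|Ef_e|,|M_j|\}\asymp\max_{e,j}\{|Ef_e|,|K_j|\}.$$

**Proof:** The distribution $g(\theta)$ is the product, over districts $U$, of $Q_U=E\prod_{v\in U}\theta(x_v|\mathbf{pa}_v,H)$. Conversely, $Q_U$ is the product over $v\in U$ of the conditional probabilities of $x_v$ given all its observable predecessors in a topological order (Tian and Pearl, 2002). The correspondence between $g(\theta)$ and $(Q_U)$ is therefore Lipschitz in both directions near $q$.

Fix the states of the observable parents of $U$, which lie outside $U$. Then $Q_U$ is a distribution on $U$. It is determined, through an invertible affine map, by the moments $E\prod_{v\in C}f_{e_v}$ for nonempty $C\subseteq U$. These moments vanish exactly when $Q_U=\prod_{v\in U} q(x_v|\mathbf{pa}_v)$, and they factor over the connected components of $C$. Since all the quantities are bounded, the first equivalence follows.

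The second holds because moments and cumulants are polynomials in each other with no constant term, and cumulants of disconnected sets vanish. □

## 3 Asymptotics With Spurious Hidden Variables

A *packing* assigns a number $x_{jJ}\ge0$ to each interaction $j$ and each minimal route $J$ for $C_j$, subject to

$$\sum_Jx_{jJ}\le1\quad\text{for every } j,\qquad \sum_{j,\;J\ni i}x_{jJ}\le\alpha_i(k_i-1)\quad\text{for every } i.$$

Let $\nu$ be the maximum of $\sum x_{jJ}$, and let $\nu_{\rm int}$ be the maximum over packings with integer entries. By linear programming duality, $\nu$ is the minimum in Eq. 2, with $w_s(C)=\min_J\sum_{i\in J}s_i$.

**Theorem 1** *For every network, $2\lambda\le d_0+\nu$. Equality holds in each of the following cases.*

*(a) The arcs leaving the hidden variables form a forest, and every $\alpha_i\le1$.*

*(b) Every $\alpha_i\le1/(2n)$.*

**Theorem 2** *If $\alpha_i\le1/(|C_i|-1)$ for every $i$, then*

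$$2\lambda\ge d_0+\nu_{\rm int}\ge d_0+\nu-m.$$

Neither theorem restricts the numbers of states or assumes identifiability. Theorem 2 covers the uniform prior whenever each hidden variable has two children. In the cases of equality, the Bayes factor of $S$ against $S_0$ decays as $N^{-\nu/2}$, up to logarithmic factors.

We prove the upper bound first, because it explains the formula. Each hidden variable is switched off partially, at its own rate, and the interactions that survive are cancelled one at a time.

**Proof of the inequality in Theorem 1:** Fix $s\ge0$. Restrict the weights to $a_{ih}\le\delta^{s_i}/k_i$ for all $h\ge1$. This region has prior mass of order $\delta^{\sum\alpha_i(k_i-1)s_i}$.

Regard $K_j$ as a polynomial in the weights with $h\ge1$. In each of its monomials, the hidden variables that occur form a route for $C_j$. For if a set $J$ is not a route, then setting the weights outside $J$ to zero splits $C_j$ into independent parts, and the cumulant vanishes. Hence $K_j$ is a multilinear form in the tables $f_{jv}$ with coefficients $O(\delta^{w_s(C_j)})$.

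We use the following pigeonhole estimate. If linear forms $L_1,\dots,L_t$ are bounded by $b_1,\dots,b_t$ on a cube centered at zero, then the fraction of the cube on which all $|L_l|\le\delta$ is $\gtrsim\prod_l\min(1,\delta/b_l)$. To see this, cut the range of $(L_1,\dots,L_t)$ into cells of side $\delta$. Take the cell whose preimage in the half-size cube is largest, and subtract from this preimage one of its own points.

Now draw the tables $f_e$ from a small cube centered at zero, one variable $v$ at a time. Given the earlier tables, the means $Ef_e$ at $v$ and the cumulants whose last variable is $v$ are linear forms in the tables of $v$. Applying the estimate at each step and using Lemma 1, we get

$$\mathrm{Vol}(\delta)\gtrsim\delta^{\,d_0+\sum_i\alpha_i(k_i-1)s_i+\sum_Cn_C(1-w_s(C))_+}.$$

Minimize over $s$. □

The converse must exclude every other way of approaching $q$. By relabeling states, we assume from now on that $a_{i0}\ge1/k_i$ for all $i$, so that the factors $a_{i0}^{\alpha_i-1}$ are bounded. A *piece* is an interaction $j$, together with a minimal route $J$ for $C_j$ and a nonzero state $h_i$ for each $i\in J$.

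## 4 Singly Connected Networks

In this section, we prove Theorem 1(a). We integrate out the tables one row at a time, using the following estimate. For a vector or an affine function, $\|\cdot\|$ denotes the largest absolute value of a coefficient, including the constant term.

**Lemma 2** *Let $Q$ be a cube inside a fixed bounded set, and let $\ell_1,\dots,\ell_t$ be nonzero affine functions. Let $x_1,\dots,x_t,\beta\ge0$ satisfy $\sum x_l+\beta<1$. Then, uniformly in $Q$, in the $\ell_l$, and in the vector $\eta$,*

$$\Big|\int_Q e^{\mathrm i\eta\cdot z}\prod_l|\ell_l(z)|^{-x_l}\,dz\Big|\lesssim\|\eta\|^{-\beta}\prod_l\|\ell_l\|^{-x_l}.$$

**Proof:** Scale so that $\|\ell_l\|=1$, and put $W=\prod|\ell_l|^{-x_l}$ and $\rho=1/(1-\beta)$. Since $\rho\sum x_l<1$, Hölder's inequality bounds $\int_QW^\rho$ uniformly. This settles the case $\|\eta\|\le1$.

Otherwise, let $T=\|\eta\|^{1-\beta}$. On any line, $W$ has a bounded number of intervals of monotonicity, because its logarithmic derivative is a rational function of bounded degree. Integrating along the axis where $\eta$ is largest shows that $\min(W,T)$ contributes $O(T/\|\eta\|)$. The remainder contributes at most $T^{1-\rho}\int_Q W^\rho$. Both terms are $O(\|\eta\|^{-\beta})$. □

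**Proof of Theorem 1(a):** Hang each tree of the forest from an observable variable, and order the observable variables by depth. Every other observable $w$ then has one hidden parent *above* it, and its remaining hidden parents lie *below* it. An interaction $j$ has a unique minimal route $J_j$, consisting of the hidden variables with at least two children in $C_j$. We call the highest node of the subtree $C_j\cup J_j$ the *top* of $j$.

*Simpler equations.* Let $E_i$ average over $H_i$, and let $Z_i$ set $H_i=0$. Modify the product $\prod_vf_{jv}$ as follows. For each $i\in J_j$, apply $1-E_i$ to the factor of the first variable of $C_j\cap C_i$, and apply $1-Z_i$ to the factors of the other variables of $C_j\cap C_i$. Let $G_j$ be the expectation of the modified product.

Expand these operators. Each application of $E_i$ or $Z_i$ cuts one arc of the subtree, so each term factors over the resulting components. No $Z_i$ acts on a factor in the component of the first variable of $C_j$. That component therefore contributes a mean $Ef_e$ or a moment $M_{j'}$. By Lemma 1,

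$$|G_j|\lesssim\|g(\theta)-q\|. \tag{3}$$

*Coordinates.* Fix the weights. Let $e$ be an index of $w$, and let $\sigma$ assign nonzero states to some of the hidden parents below $w$. Center $f_e$ in those parents, evaluate them at $\sigma$, and average over the other parents below $w$. The result is a function of the parent above $w$. Let $y_e(*;\sigma)$ be its mean, and let $y_e(h;\sigma)$ be its value at $h$ minus its value at $0$. For a given first argument, these numbers form a *row* of $w$. A variable with no parent above it has only the row $*$.

For $w\in C_j$ with index $e$, define recursively

$$P_{jw}(h)=\sum_\sigma y_e(h;\sigma)\prod_{i}\Big(a_{i\sigma_i}\prod_{w'}P_{jw'}(\sigma_i)\Big). \tag{4}$$

Here $i$ runs over the members of $J_j$ directly below $w$, the assignment $\sigma$ runs over nonzero states of exactly these variables, and $w'$ runs over the members of $C_j$ directly below $H_i$. Note that $P_{jw}(0)=0$.

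If the top of $j$ is an observable variable $w$, then $G_j=P_{jw}(*)$. If the top is $H_i$, and $w$ is the first member of $C_j\cap C_i$, then $G_j$ is the covariance of $P_{jw}(H_i)$ and $\Psi_j(H_i)$, where $\Psi_j$ is the product of $P_{jw'}$ over the other members $w'$ of $C_j\cap C_i$.

For a function $\varphi$ of $H_i$, let $\Delta_h\varphi$ be $\varphi(h)$ minus the weighted mean of $\varphi(0),\dots,\varphi(h-1)$. The usual updating formula for a covariance gives

$$G_j=\sum_{h\ge1}\tilde a_{ih}\,\Delta_hP_{jw}\,\Delta_h\Psi_j,\qquad \tilde a_{ih}=a_{ih}\frac{a_{i0}+\dots+a_{i,h-1}}{a_{i0}+\dots+a_{ih}}\asymp a_{ih}. \tag{5}$$

At each observable variable, we take as coordinates the row $*$ and the differences $\Delta_hy$ of the other rows. This linear change of coordinates and its inverse are bounded uniformly in the weights, so we may integrate over a fixed large cube. Given the earlier rows, row $h$ then ranges over a bounded translate of a cube.

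The coordinates $y_e(*;\emptyset)=Ef_e$ occur in no $G_j$. They contribute a factor $\delta^{d_0}$ to $\mathrm{Vol}(\delta)$, and we omit them below.

*Allocation of states.* Multiply an optimal packing by $1-\epsilon$, and let $c_j<1$ be the resulting value of interaction $j$. Discard the interactions with $c_j=0$.

For each $i$, list the interactions that use $H_i$ in order of the first variable of $C_j\cap C_i$. Lay down consecutive intervals of lengths $c_j$, starting at zero. Cut the line into segments of length $(1-\epsilon)\alpha_i$, and label them with the states $1,\dots,k_i-1$. The interval of $j$ defines a distribution on these states.

Divide $c_j$ among the pieces of $j$ according to the product of these distributions, and let $x_\pi$ be the mass of piece $\pi$. The pieces that use a given state of $H_i$ have total mass at most $(1-\epsilon)\alpha_i<1$. We ignore pieces of mass zero.

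We claim that

$$\int\prod_j\exp(-G_j^2/2\delta^2)\,dy\lesssim\delta^{\sum c_j}\prod_{i,\,h\ge1}a_{ih}^{-(1-\epsilon)\alpha_i}. \tag{6}$$

The right side is integrable against the prior. So Eqs. 3 and 6 give $\mathrm{Vol}(\delta)\lesssim\delta^{d_0+(1-\epsilon)\nu}$, which proves the theorem.

*Integration.* We visit the nodes of the forest from the top down. When we reach the top of $j$, we write its Gaussian factor as the mean of $e^{\mathrm i\xi_jG_j}$, where $\xi_j$ is normal with mean zero and variance $\delta^{-2}$. We then replace this factor by a product of terms $|N_\pi|^{-x_\pi}$ over the pieces of $j$, which become *active*. Each $N_\pi$ is a polynomial that is affine in the coordinates of any one observable variable.

A piece specifies, through its index and its states, one entry $y_e(h;\sigma)$ at each of its observable variables. Whenever Lemma 2 is applied to a row on which $N_\pi$ depends, we bound $\|N_\pi\|$ from below by one coefficient. We choose the coefficient of the entry specified by $\pi$ if that entry lies in the row, and the constant term otherwise. This coefficient becomes the new $N_\pi$.

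At an observable node $w$, we integrate the row $*$. It occurs only in the $G_j$ with top $w$, and their phase $\sum\xi_jG_j$ is linear in it. If $\eta_z$ is the coefficient of entry $z$, the integral is $\lesssim\prod_z\min(1,|\eta_z|^{-1})$. For each piece with top $w$, let $N_\pi$ be the coefficient of its entry. Each entry carries mass less than one, so the integral is $\lesssim\prod|N_\pi|^{-x_\pi}$.

At a hidden node $H_i$, we integrate the rows $h\ge1$ of all the observable variables directly below it. The variable above $H_i$ has already been integrated out. By Eq. 4, an active piece that uses state $h$ of $H_i$ depends on these rows only through row $h$, and an active piece that does not use $H_i$ does not depend on them. We proceed in two passes.

In the first pass, we take the variables $w$ directly below $H_i$ in order. Consider the interactions with top $H_i$ and first variable $w$, if there are any, and let $h_0$ be the least state they use. By Eq. 5, their phase is $\sum_h\eta_h\cdot\Delta_hy$, where $y$ denotes the rows of $w$ and the vectors $\eta_h$ do not depend on these rows. No other remaining Gaussian factor involves these rows.

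Integrate $\Delta_hy$ for all $h\ge h_0$. Because of the order of allocation, the active pieces use states of $H_i$ that are at most $h_0$, and each depends only on rows up to its own state. So the integral factors over $h$, and only the factor $h=h_0$ involves active pieces.

Apply Lemma 2 to each factor, with $\beta$ equal to the mass of the new pieces that use state $h$. For each new piece, let $N_\pi$ be the component of $\eta_h$ at its entry. This polynomial depends on row $h$ of the later variables below $H_i$. It depends on earlier rows only through the weighted mean that is subtracted in $\Delta_h\Psi_j$, and it does not depend on later rows.

In the second pass, for $h=k_i-1,\dots,1$, we integrate each remaining row $h$, using Lemma 2 with $\beta=0$. We must check that only pieces using state $h$ depend on such a row. Every piece created in the first pass has a second variable directly below $H_i$, and taking the coefficient of its entry there removes the weighted mean. Thus, once all rows numbered $h'$ have been integrated, the pieces using state $h'$ depend on none of the rows treated at this node. The total exponent at row $h$ is therefore less than one, as required.

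After all nodes are visited, the coefficients taken for $\pi$ have singled out its interaction and its states. Hence $|N_\pi|\asymp|\xi_j|\prod_{i\in J_j}a_{ih_i}$. The mean of $|\xi_j|^{-c_j}$ is a constant times $\delta^{c_j}$, and Eq. 6 follows. □

## 5 Multiply Connected Networks

When the network has loops, the order of integration used above is not available. We instead bound the exponents in a resolution of singularities by means of the Frobenius map.

This technique goes back to Fedder (1983) and Hara and Watanabe (2002). Shibuta and Takagi (2009) used it to express thresholds of binomial ideals by linear programs. The polynomial $T$ below is a Hasse invariant of a family, as in Das and Schwede (2017). Our additional step is to average these invariants over a random choice of pieces.

In this section, we use the coordinates

$$f_e=y_e(\emptyset)+\sum_{\sigma\ne\emptyset}y_e(\sigma)\prod_{(i,h)\in\sigma}1[H_i=h],$$

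where $\sigma$ assigns nonzero states to some of the hidden parents. Write $y$ for the coordinates with $\sigma\neq\emptyset$, and $a$ for the weights with $h\ge1$. Each $K_j$ is an integer polynomial in $a$ and $y$, and each of its monomials contains exactly one $y$-coordinate of each variable of $C_j$.

A *selection* $B$ is a set of pieces that have distinct interactions and share no state. At each of its variables, a piece specifies the coordinate $y_e(\sigma)$ in which $\sigma$ lists its states of the hidden parents of that variable. Let $y^B$ be the product of all the specified coordinates, which are distinct. Let $a^B$ be the product of the weights of the states used, and let $K_B=\prod_{j\in B}K_j$.

**Lemma 3** *For a prime $p$, the coefficient of $(y^B)^{p-1}$ in $K_B^{p-1}$ is $(a^B)^{p-1}W_B(a)$, where $W_B$ is a polynomial with $W_B(0)=1$. It involves only weights of states used by $B$, and its degree in $a_{ih}$ is at most $(|C_i|-1)(p-1)$.*

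**Proof:** A contribution to this coefficient distributes $p-1$ copies of each specified coordinate among the $(p-1)|B|$ factors $K_j$. Each factor contributes the cumulant of the corresponding products of indicators.

By the partition formula for cumulants, that cumulant is divisible by the weight of every state that occurs in it. Its degree in this weight is at most the number of its coordinates that contain the state. The total degree in $a_{ih}$ is therefore at most $|C_i|(p-1)$. The copies of one coordinate go to different factors, so the total is divisible by $a_{ih}^{p-1}$ whenever $B$ uses that state.

To produce $(a^B)^{p-1}$ itself, each state must occur in exactly $p-1$ factors. Then a factor that receives one coordinate containing a state receives all of them. Since the states of a piece connect its variables, each factor receives whole pieces. There are as many copies of pieces as factors, so each $K_j$ receives exactly one piece, which must be its own.

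In the cumulant of a single piece, the trivial partition gives the product of its weights. Every other partition separates two coordinates that share a state, and so has higher degree. Hence $W_B(0)=1$. □

**Lemma 4** *Suppose that $\alpha_i\le1/(|C_i|-1)$ for all $i$. Let $B$ be a random selection that uses each nonzero state $h$ of $H_i$ with probability $u_{ih}\le\alpha_i$. Then $2\lambda$ is at least $d_0$ plus the expected size of $B$.*

**Proof:** By moving a little probability to the empty selection, we may assume that the probabilities are fractions $t_B/t$. Let $c_j$ be the probability that $B$ contains interaction $j$.

The condition $|Ef_e|\lesssim\delta$ confines $y_e(\emptyset)$ to an interval of length $O(\delta)$. By Lemma 1 and Markov's inequality, it suffices to show that for every $0<\epsilon<1$,

$$\prod_j|K_j|^{-(1-\epsilon)c_j}\prod|a_{ih}|^{\alpha_i-1} \tag{7}$$

is locally integrable.

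Take a resolution over $\mathbb Q$ on which the $K_j$, the $a_{ih}$, and the Jacobian are locally monomials times units (Hironaka, 1964). Let $\operatorname{ord}$ denote the order of vanishing along one of its divisors. For a rational differential form $\omega$ of top degree, put $A(\omega)=\operatorname{ord}\omega+1$, and let $A=A(da\wedge dy)\ge1$. We show that

$$A\ge\sum_jc_j\operatorname{ord}K_j+\sum(1-u_{ih})\operatorname{ord}a_{ih}. \tag{8}$$

This inequality is enough. Applied to the empty selection, it gives $A\ge\sum\operatorname{ord}a_{ih}$, and hence $A>\sum(1-\alpha_i)\operatorname{ord}a_{ih}$. A convex combination with Eq. 8 shows that every exponent in the pullback of (7), including the Jacobian, exceeds $-1$.

To prove Eq. 8, reduce the resolution modulo a large prime $p$ and work over $\overline{\mathbb F}_p$. The orders in Eq. 8 do not change.

We use the Cartier operator $\mathcal C$ on top forms (see Brion and Kumar, 2005, Section 1.3). It is additive and satisfies $\mathcal C(f^p\omega)=f\,\mathcal C(\omega)$. In any local coordinates $z$, it sends $z^\gamma\,dz/z$ to $z^{\gamma/p}\,dz/z$ if $p$ divides every entry of $\gamma$, and to zero otherwise. Here $dz/z=\bigwedge_l dz_l/z_l$. Consequently,

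$$A(\mathcal C\omega)\ge A(\omega)/p. \tag{9}$$

For a rational function $f$ of the weights alone, define $\Phi(f)$ by $\mathcal C(f\,da)=\Phi(f)\,da$.

Fix $B$. Let $Y$ be the product of the $y$-coordinates that do not occur in $y^B$, and put

$$\omega=\frac{da\wedge dy}{K_BY},\qquad T=(a^B)^{p-1}W_B .$$

The polynomial $K_BY$ is homogeneous in $y$, and its degree equals the number of $y$-coordinates. So the only $y$-monomial of $(K_BY)^{p-1}$ whose exponents are all congruent to $-1$ modulo $p$ is the one whose exponents all equal $p-1$. By Lemma 3, its coefficient is $T$, which is nonzero modulo $p$. It follows that $\mathcal C(f\omega)=\Phi(Tf)\,\omega$ for every rational function $f$ of the weights.

Set $b=A(\omega)+\operatorname{ord}T/(p-1)$. Applying Eq. 9 to $f\omega/T$ gives

$$b+\operatorname{ord}\Phi(f)\ge\frac{b+\operatorname{ord}f}{p}. \tag{10}$$

Next, let $R=\prod_{B'}W_{B'}^{t_{B'}}$, the product being over all selections, and let $M=t(p-1)$. By Lemma 3, $R(0)=1$, and the degree of $R$ in $a_{ih}$ is at most $u_{ih}(|C_i|-1)M\le M$.

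Choose a point $a^*$ in the image of the divisor in the space of weights. A polynomial in $a$ that does not vanish at $a^*$ has order zero. For $Q=p^l$, put

$$F=R^{\lfloor(Q-1)/M\rfloor}\prod_{a^*_{ih}=0}a_{ih}^{Q-1}.$$

Because $R(0)=1$, the polynomial $R$ remains nonzero when the weights in this product are set to zero. Together with the degree bound, this shows that the expansion of $F$ in powers of $a-a^*$ has a monomial with all exponents below $Q$.

Multiply $F$ by the monomial in $a-a^*$ that raises all these exponents to $Q-1$, and call the result $f$. Then $\Phi^l(f)$ is a polynomial that does not vanish at $a^*$. Applying Eq. 10 $l$ times gives $(Q-1)b\ge\operatorname{ord}f\ge\operatorname{ord}F$. Letting $l$ grow, we obtain

$$b\ge\sum\operatorname{ord}a_{ih}+\frac{\operatorname{ord}R}{M}.$$

Since $\operatorname{ord}Y\ge0$, the definition of $b$ now yields

$$A-\operatorname{ord}K_B+\operatorname{ord}a^B+\frac{\operatorname{ord}W_B}{p-1}\ge\sum\operatorname{ord}a_{ih}+\frac{\operatorname{ord}R}{M}.$$

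Average over $B$. The last terms on the two sides cancel, and Eq. 8 remains. □

**Proof of Theorem 1(b):** We use a theorem of Aharoni, Berger, and Ziv (2007). Suppose that the vertices of a graph are partitioned into blocks of size $t$, and that every degree is at most $t/2$. Then there is a random independent set that contains exactly one vertex of each block and contains each vertex with probability $1/t$.

Take a rational packing whose value is close to $\nu$. Divide each $x_{jJ}$ equally among the pieces with interaction $j$ and route $J$. Each nonzero state of $H_i$ then carries mass at most $\alpha_i$. Let $t$ be an even common denominator of the masses $x_\pi$.

For each interaction, form a block containing $tx_\pi$ copies of each of its pieces, and pad it to size $t$ with isolated vertices. Join pieces in different blocks when they share a state. A piece uses fewer than $n$ states, so its degree is at most $nt\max_i\alpha_i\le t/2$.

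The theorem supplies a random selection that contains each piece $\pi$ with probability $x_\pi$. Since $|C_i|\le n$, Lemma 4 applies. □

**Proof of Theorem 2:** An integer packing uses $H_i$ at most $\alpha_i(k_i-1)\le k_i-1$ times. Assign distinct nonzero states to these uses uniformly at random. Lemma 4 gives the first inequality.

For the second, take an optimal vertex of the packing polytope. Suppose that $t$ interactions have fractional entries, and that the constraints of $t'$ of these interactions are tight. There are at least $t+t'$ fractional entries, and at a vertex there are at most $m+t'$. Thus $t\le m$, and deleting these interactions loses at most $m$. □

## 6 Computations of the Penalty

In this section, the prior is uniform and the observable variables in the examples are binary.

**Naive Bayes.** With $n$ features and $k$ classes, there are $2^n-n-1$ interactions, all with the same route. Hence $2\lambda=\min(n+k-1,\,2^n-1)$. For $k=2$, this agrees with the value that Rusakov and Geiger (2002) found at independent distributions.

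**The W structure.** For $A\to C\leftarrow H\to D\leftarrow B$, we have $d_0=6$ and four interactions. So $2\lambda=6+\min(k-1,4)$.

| States of $H$ | 2 | 3 | 4 | 5 or more |
|---|---|---|---|---|
| $2\lambda$ | 7 | 8 | 9 | 10 |
| Dimension | 9 | 10 | 10 | 10 |

The first three dimensions are from Geiger et al. (1996). They report 11 for five states, but the proof of Lemma 1 shows that the dimension never exceeds $d_0+\sum_Cn_C=10$. The penalty continues to grow after the dimension has stopped growing.

**Chains.** Let $H_i$ have children $X_i$ and $X_{i+1}$ for $1\le i<n$, and let every hidden variable have $k=1+l(l+1)/2$ states. Packing all intervals that need at most $l$ hidden variables gives $\nu\ge ln-l(l+1)/2$. The prices $s_i=1/l$ give $\nu\le ln$. In a long chain, the additional penalty per variable therefore grows as $\sqrt{k/2}$, whereas the number of parameters per variable grows as $k^2$.

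**Stars.** Let $H_i$ have children $X_0$ and $X_i$ for $1\le i\le t$, and let each hidden variable have $k$ states. The interactions correspond to the nonempty subsets of $\{1,\dots,t\}$. An optimal packing takes subsets in order of size, sharing the last size equally, until their total size reaches $t(k-1)$ or all are taken.

For $t=k=3$, we get $\nu=9/2$ and $\lambda=17/4$. For $t=l+1$ and $k=2+\sum_{j=1}^{l-1}\binom{l}{j-1}$, the number $2\lambda$ differs from $1/l$ by an integer. Every denominator thus occurs, so $2\lambda$ cannot in general be the rank of any matrix.

**Saturation.** Finally, we determine how many hidden states are needed for $2\lambda$ to reach the dimension bound $d_0+\sum_C n_C$. The network may have arbitrary loops.

**Theorem 3** *Suppose that every hidden variable has two children and that the prior is uniform. For a set $F$ of hidden variables, let $\operatorname{comp}_F(C)$ be the number of connected components of $C$ after $F$ is deleted. Then $2\lambda=d_0+\sum_Cn_C$ if and only if*

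$$\sum_{i\in F}(k_i-1)\ge\sum_Cn_C\big(\operatorname{comp}_F(C)-1\big)\quad\text{for every } F.$$

**Proof:** View the hidden variables as edges of a multigraph on $V$, so that the minimal routes for $C$ are its spanning trees. Each such tree contains at least $\operatorname{comp}_F(C)-1$ edges of $F$. If the condition fails, then $\nu<\sum n_C$, and Theorem 1 rules out equality.

Conversely, give each interaction its own copy of the edges within $C_j$. Consider the direct sum of the resulting graphic matroids, and the partition matroid that allows $k_i-1$ copies of edge $i$. By the matroid intersection theorem (Edmonds, 1970), the largest common independent set has size

$$\min_F\Big\{\sum_{i\in F}(k_i-1)+\sum_Cn_C\big(|C|-\operatorname{comp}_F(C)\big)\Big\}.$$

Under the condition, this size is $\sum n_C(|C|-1)$, so every interaction receives a spanning tree. Hence $\nu_{\rm int}=\sum n_C$, and Theorems 1 and 2 give equality. □

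For example, consider three binary variables with one hidden parent for each pair. The condition holds when every hidden variable has three states, and then $2\lambda=7$. With two states each, $\nu_{\rm int}=\nu=3$ and $2\lambda=6$.

We conjecture that Eq. 2 holds for all the networks of Section 2 whenever every $\alpha_i\le1$. For multiply connected networks, we have proved it only in the cases given by Theorems 1(b), 2, and 3. Our results also do not cover hidden variables with parents, arcs within a district, or true distributions that require some of the hidden variables.
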